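# Distribution-free efficient inference for the varying coefficient partially nonlinear quantile model: smoothness thresholds in every design dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parametric component of the varying coefficient partially nonlinear model has an asymptotically normal quantile estimator. We ask when a Wald region for this component can be made valid at every sample size at no asymptotic cost. Coverage is required for i.i.d. data with any error distribution, bounded covariates, a compact parameter set, and coefficient functions in a known Hölder ball of order $s$ on $[0,1]^d$. The size of the region is measured at a fixed regular law, which has smooth coefficient functions and an error density that is positive and Lipschitz near the quantile. The answer depends on the intrinsic dimension $m$ of the covariates that multiply the varying coefficients. The threshold for $s$ is $\min\{1,(m+3+\sqrt{(m+3)^2+32})/16\}$ if $d=1$, and $d\min\{1,(d+m+3)/8\}$ if $d\ge2$. Above it, a single procedure that does not know $m$ is asymptotically the Wald region, and it is efficient under a further smoothness condition on the density and the design. Below it, no valid region has root-$n$ diameter. For $s>d/2$ we also find the optimal exponent of the diameter. The procedure is not computationally practical.

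**AMS 2000 subject classifications:** Primary 62G15; secondary 62G08, 62G20.

**Keywords and phrases:** Varying coefficient partially nonlinear model, Quantile regression, Finite-sample coverage, Semiparametric efficiency, Intrinsic dimension.

## 1. INTRODUCTION

The varying coefficient partially nonlinear model (VCPNLM) of Li and Mei [10] combines a nonlinear parametric term with coefficients that change with an index variable:

$$Y=g(X,\beta_0)+Z^T\alpha_0(U)+\varepsilon. \tag{1}$$

Here $g$ is known, $\beta_0\in R^p$, $Z\in R^q$ has first component 1, and $U\in[0,1]^d$. In the quantile version, zero is a $\tau$-th quantile of $\varepsilon$ given $W=(X,Z,U)$. For linear $g$, asymptotic theory was developed by Wang, Zhu and Zhou [16] and Kai, Li and Zou [7], and Lee [9] obtained an efficient estimator when $q=1$. Yang et al. [17] treated nonlinear $g$ with $d=1$. Their Theorem 2.3 states that a profile estimator, started near $\beta_0$, is root-$n$ asymptotically normal. Higher-order corrections have recently lowered the smoothness needed for related quantile parameters [18].

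These results justify Wald regions in the limit, under assumptions on the error density. Sign-based regions for parametric quantile models need no such assumptions and are valid in finite samples [4], but removing nuisance parameters by projection makes them conservative. Finite-sample validity has been combined with asymptotic exactness for a bounded mean [14], and for means and linear regression under moment restrictions [5]. We know of no published result of this kind for model (1).

In this paper we strengthen the limit theorem of [17] to such a result and determine when it is possible. Let $s$ be the smoothness over which coverage is required. Let $m$ be the dimension of the law of $Z$, in the sense of Section 3.2. Put $D=m+d/\min(s,1)$ and

$$\nu=\max\left\{\frac{s}{s+d},\ \frac{2s}{4s+d}\cdot\frac{D+5}{D+3}\right\}. \tag{2}$$

For $s>d/2$, we show that the smallest attainable diameter at a regular law is $n^{-\min(\nu,1/2)+o(1)}$. When $\nu>1/2$, the Wald constant is attained as well. Thus a continuous covariate in $Z$ can raise the smoothness needed for root-$n$ inference, while a dummy variable cannot. This effect saturates at $d+m=5$.

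Several ingredients are borrowed. Maximizing a critical value over a preliminary confidence set follows [2, 14]. Quadratic statistics are used for confidence balls in [13] and for checking the bias of Wald intervals in [11]. We also use medians of block statistics [12] and the chi-square method for mixtures [6]. The exponents $2s/(4s+d)$ and $s/(s+d)$ both occur in the separation rates of Ai, Chen and Wu [1] for testing restrictions on a quantile function. The factor $(D+5)/(D+3)$ in (2) comes from two further arguments: a chaining of quadratic statistics over boxes in $(z,u,y)$, and a multilevel prior that hides a shift of the quantile along a random surface.

Section 2 gives the estimator. Section 3 constructs the confidence region and states the main results. Section 4 concludes. The conditions and proofs are in the Appendix.

## 2. A ONE-STEP QUANTILE ESTIMATOR

### 2.1 Estimation methodology

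The observations are i.i.d. The covariate $X$ lies in a compact set, $Z\in\{1\}\times[-1,1]^{q-1}$, and the parameter lies in a compact convex set $\Theta$. The function $g(x,b)$, its gradient $g'$ in $b$, and its continuous second derivative in $b$ are bounded.

The Hölder ball $\mathcal H^s(L)$ is defined componentwise. If $j$ is the largest integer below $s$, derivatives of order at most $j$ are bounded by $L$, and those of order $j$ are $(s-j)$-Hölder with constant $L$. A net always means a smallest sup-norm net contained in the class concerned. Write

$$\ell=\log n,\qquad \psi(y)=\tau-1\{y\le0\},\qquad \rho_\tau(y)=y\psi(y),\qquad k_h(y)=\frac{1\{-h<y\le h\}}{2h}.$$

Let $h_n=n^{-1/5}$. Set aside four training samples of size $n_0=\lfloor n/(4\ell)\rfloor$, one for each step below. The remaining $n_1$ observations form the main sample, with empirical law $P_n$.

**Step 1.** Minimize $\sum_i\rho_\tau\{Y_i-g(X_i,b)-Z_i^T\alpha(U_i)\}$ over an $n^{-2/5}$-net of $\Theta\times\mathcal H^{2d}(\ell)$. Call the minimizer $(\tilde\beta,\tilde\alpha)$. Put
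$$R_b=Y-g(X,b)-Z^T\tilde\alpha(U),\qquad R=R_{\tilde\beta},\qquad \tilde g'=g'(X,\tilde\beta).$$

**Step 2.** For the *unweighted* estimator take $\hat w=1$. For the *weighted* estimator, fix a cube $\mathcal C$ containing the range of $W$, and let $c_0=1/(5\dim\mathcal C)$. Let $\hat w(W)$ be the least squares fit to $k_{h_n}(R)$ over an $n^{-c_0}$-net of $\{w\in\mathcal H^d(\ell)\text{ on }\mathcal C:\ w\ge1/\ell\}$.

**Step 3.** Fit $(\hat\Pi_1(U),\hat\Pi_2(U))$ to $\hat wk_{h_n}(R)(\tilde g'Z^T,ZZ^T)$ by least squares. Use an $n^{-1/5}$-net of the pairs in $\mathcal H^d(\ell^2)$ whose second member is symmetric with eigenvalues at least $\ell^{-2}$. Put $\hat M=\hat\Pi_1\hat\Pi_2^{-1}$.

**Step 4.** Let $\hat J$ be the sample mean of $\hat wk_{h_n}(R)(\tilde g'-\hat MZ)\tilde g'^T$. With $+$ denoting the Moore–Penrose inverse, put $A=\hat J^+\hat w(\tilde g'-\hat MZ)$.

Finally, define

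$$\phi_0=A\psi(R),\qquad \hat\beta=\tilde\beta+P_n\phi_0,\qquad \hat V=P_n\phi_0\phi_0^T.$$

### 2.2 Theoretical properties

Let $f_0(W)$ be the conditional density of $\varepsilon$ at zero, and let $g_0'=g'(X,\beta_0)$. Take $w_0=1$ in the unweighted case and $w_0=f_0$ in the weighted case. Define

$$M_0=E(w_0f_0g_0'Z^T\mid U)E(w_0f_0ZZ^T\mid U)^{-1},\qquad J_0=E\{w_0f_0(g_0'-M_0Z)^{\otimes2}\},$$

$$A_0=J_0^{-1}w_0(g_0'-M_0Z),\qquad V=\tau(1-\tau)E(A_0A_0^T).$$

**Theorem 2.1.** *Let $P$ satisfy conditions (C1)–(C5) of the Appendix, and also (C6) in the weighted case. Then $\sqrt n(\hat\beta-\beta_0)\to N(0,V)$ in distribution, and $\hat V\to V$ in probability.*

**Remark 1.** Neither an initial value nor a moment of $\varepsilon$ is needed. If $f_0$ depends only on $U$, the unweighted $V$ equals the covariance in [17]. In general the projection carries a density weight, as in [16]. The weighted $V$ equals $\tau(1-\tau)J_0^{-1}$, the semiparametric efficiency bound; see [3, 9]. Theorem 2.1 is a standard one-step argument, and it serves as the starting point for Section 3.

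## 3. CONFIDENCE REGION PROCEDURE

### 3.1 Construction of the critical value

Let $\mathcal M(s,L)$ consist of the triples $(Q,b,\alpha)$ such that $b\in\Theta$, $\alpha\in\mathcal H^s(L)$, and $Q$ is a law of $(Y,W)$ with

$$Q\{Y<g(X,b)+Z^T\alpha(U)\mid W\}\le\tau\le Q\{Y\le g(X,b)+Z^T\alpha(U)\mid W\}.$$

Atoms, arbitrary heteroscedasticity and failure of identification are all allowed.

Fix $a\in(0,1)$ and an $r\times p$ matrix $H$ of rank $r$. The target is $Hb$. The procedure uses finite lists of bounded test functions, which are built from the training samples and given in Section 3.3. All distributions below are conditional on the training samples.

**Step 1\*.** The scalar test functions are arranged in $n_g$ groups. For $\phi$ in a group $\mathcal G$, put $x_\phi=\log(8nn_g|\mathcal G|/a)$. Require, for $\varphi=\phi$ and for $\varphi=\phi^2$, that

$$|P_n\varphi-Q\varphi|\le(2x_\phi Q\varphi^2/n_1)^{1/2}+x_\phi\|\varphi\|_\infty/n_1.$$

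**Step 2\*.** Let $n_f$ be the number of vector test functions, and let $G$ be the smallest odd integer with $G\ge8\log(4nn_f/a)$. Form $G$ disjoint blocks of the main sample, each with two halves of size $n_2=\lfloor n_1/(2G)\rfloor$. Let $T_j(\varphi)$ be the inner product of the two half-sample means of $\varphi$ in block $j$. For each vector test function $\phi$ require, for $\varphi=\phi$ and for $\varphi=\phi\otimes\phi$, that

$$\big|\operatorname{median}_jT_j(\varphi)-|Q\varphi|^2\big|\le2\operatorname{sd}_Q\{T_1(\varphi)\}.$$

We say that $Q$ *passes* if it meets the requirements of Steps 1\* and 2\*.

**Step 3\*.** Put

$$S_Q=n_1\{H(P_n-Q)\phi_0\}^T\{H\operatorname{Var}_Q(\phi_0)H^T\}^+H(P_n-Q)\phi_0.$$

Let $c_Q$ be the $(1-a+a/n)$-quantile of $S_Q$ when the main sample is drawn from $Q$. A triple in $\mathcal M(s,L)$ is *accepted* if $Q$ passes and $S_Q\le c_Q$.

**Step 4\*.** Let $\mathcal W_n(\theta)=n(H\hat\beta-\theta)^T(H\hat VH^T)^+(H\hat\beta-\theta)$. Define

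$$\hat c_n=\max\Big\{\chi^2_{r,1-a},\ \sup_{\text{accepted }(Q,b,\alpha)}\mathcal W_n(Hb)\Big\},\qquad C_n=\{\theta:\mathcal W_n(\theta)\le\hat c_n\}.$$

If $n$ is too small to form the samples and blocks, put $C_n=R^r$. Acceptance is a Borel condition on the data and the triple, so $\hat c_n$ is universally measurable.

### 3.2 Theoretical properties

**Theorem 3.1.** *For all $n$, all $s,L>0$ and every $(Q,b,\alpha)\in\mathcal M(s,L)$,*
$$Q^n(Hb\in C_n)\ge1-a.$$

The size of $C_n$ depends on the law of $Z$. For a real number $m\in[0,q-1]$, consider two conditions, each required for all $0<x\le1$.

**(D1)** The support of $Z$ can be covered by $Cx^{-m}$ balls of radius $x$.

**(D2)** $P(|Z-z|\le x\mid U)\le Cx^m$ for all $z$.

We say that $Z$ has dimension $m$ if both hold. This is the case when $Z$ consists of $m$ covariates with a bounded joint density given $U$, together with finitely valued covariates, powers and interactions. Condition (D1) always holds with $m=q-1$, and (D2) always holds with $m=0$.

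Elementary algebra shows that $\nu-1/2$ has the sign of $s-s^*$, where

$$s^*=\begin{cases}\min\Big\{1,\ \dfrac{m+3+\sqrt{(m+3)^2+32}}{16}\Big\},&d=1,\\[2mm] d\,\min\Big\{1,\ \dfrac{d+m+3}{8}\Big\},&d\ge2.\end{cases}$$

*Table 1. The threshold $s^*$.*

| | $m=0$ | $m=1$ | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|---|---|
| $d=1$ | 0.588 | 0.683 | 0.784 | 0.890 | 1 |
| $d=2$ | 1.25 | 1.5 | 1.75 | 2 | 2 |
| $d=3$ | 2.25 | 2.625 | 3 | 3 | 3 |

**Theorem 3.2.** *Let $P$ satisfy (D1) and the conditions of Theorem 2.1.*

(i) *If $s>s^*$, then $\hat c_n\to\chi^2_{r,1-a}$ in probability.*

(ii) *If $d/2<s\le s^*$ and (D2) also holds, then there is a constant $C$ such that $\operatorname{diam}C_n\le n^{-\nu}(\log n)^C$ with probability tending to one.*

The next theorem shows that neither the threshold nor the exponent can be improved at a regular law with interior parameters under which $Z$ has dimension $m$.

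**Theorem 3.3.** *Let $0<s<s^*$ and $a<1/2$. Let $P$ satisfy (C1), (C3) and (D2), with $\beta_0$ interior to $\Theta$ and $\alpha_0\in\mathcal H^s(L_0)$ for some $L_0<L$. Suppose that the regions $C_n'$ satisfy*
$$\liminf_n\inf_{\mathcal M(s,L)}Q^n(Hb\in C_n')\ge1-a.$$
*Then, for every $\nu'>\nu$,*
$$\liminf_nP^n(\operatorname{diam}C_n'\ge n^{-\nu'})\ge1-2a.$$

**Remark 2.** The smoothness assumed in [17] corresponds to $d=1$ and $s=2$. In that case Theorem 3.2(i) applies for every $q$, and (D1) is no restriction.

**Remark 3.** The alternatives used for Theorem 3.3 have the same covariate law as $P$, and their likelihood ratios with respect to $P$ tend to one uniformly. Knowing the design therefore does not lower the threshold.

### 3.3 Selection of the test functions

Put $t=\min(s,d)$ and $\delta_0=n^{-2t/(4t+d)}$. The indices range as follows:

- $b$ ranges over a $1/n$-net $\Theta_n$ of $\Theta$;
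- $N$ ranges over $\{1,2,4,\dots\}\cap[1,n]$;
- $h$ ranges over $\{\delta_0,2\delta_0,4\delta_0,\dots\}\cap(0,1]$.

*Cubes.* Let $\mathcal I_N$ be the partition of $[0,1]^d$ into the largest dyadic cubes of side at most $\delta_0^{1/t}N^{-1/\min(t,1)}$. Write $K_N=|\mathcal I_N|$, $K=K_1$ and $1_I=1\{U\in I\}$. For $I\in\mathcal I_1$, let $S_I$ be the Kronecker product of $1_IZ$ with the monomials of degree less than $t$, in coordinates that rescale $I$ to the unit cube.

*Boxes.* Divide $[-1,1]^{q-1}$ into $N^{q-1}$ equal cubes. Call one *occupied* if it contains a $Z$-value of the first training sample, and let $O_N$ be the union of the occupied cubes. Let $\mathcal B_N$ consist of the products of an occupied cube with a member of $\mathcal I_N$. With $\hat P$ the empirical law of that sample, put $\omega_B=\hat P(B)+1/|\mathcal B_N|$.

*Bins.* Divide $(-h,h]$ into $2N$ equal right-closed intervals $E_i$, and put $\zeta_i=1_{E_i}-(h/N)k_h$.

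The vector test functions are

$$\big(K^{1/2}S_I\psi(R)\big)_{I\in\mathcal I_1}, \tag{3}$$

$$\big(K_N^{1/2}1_Ik_h(R_b)AZ^T\big)_{I\in\mathcal I_N}, \tag{4}$$

$$\big(\omega_B^{-1/2}1_B\,\zeta_i(R_b)\bar A\big)_{B\in\mathcal B_N,\ i\le2N},\qquad \bar A=(1,A^T)^T. \tag{5}$$

Let $\Upsilon(y,v)=\int_0^v(1\{y\le x\}-1\{y\le0\})\,dx$, which lies in $[0,|v|]$. Let $\tilde g_b=g(X,b)-g(X,\tilde\beta)$. The first group of scalar test functions consists of the entries of

$$\phi_0,\quad \phi_0\phi_0^T,\quad A\{\psi(R)-\psi(R_b)\},\quad \tilde g_b\psi(R),\quad 1\{Z\notin O_N\},$$

$$1_Ik_h(R_b),\quad 1_I\Upsilon(R,\tilde g_b+\vartheta^TS_I),\quad 1_I1\{|R_b-\vartheta^TS_I|\le\ell^2\delta_0\}.$$

Here $I\in\mathcal I_1$, and the coordinates of $\vartheta$ are multiples of $1/n$ in $[-n,n]$. This group has polynomial size.

There is one further group for each dyadic $\delta\in[1/n,1]$. Let $\mathcal N_\delta$ be a $\delta$-net of $\mathcal H^s(L)$, and write $v_\alpha=Z^T(\alpha-\tilde\alpha)(U)$. The group consists of the entries of

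$$A(1\{R_b\le v_{\alpha'}\}-1\{R_b\le v_{\alpha''}\}),\qquad 1\{|R_b-v_{\alpha'}|\le\ell\delta\}, \tag{6}$$

for $\alpha'\in\mathcal N_\delta$ and $\alpha''\in\mathcal N_{2\delta}\cup\{\tilde\alpha\}$. None of these functions depends on $m$.

## 4. CONCLUSION

At regular laws, a Wald region for the quantile VCPNLM can be given distribution-free finite-sample coverage at no first-order cost when $s>s^*$. This is impossible when $s<s^*$. The threshold equals $d$, the value given by the usual entropy argument, exactly when $d+m\ge5$, and it is strictly smaller otherwise.

Some questions remain open. At $s=s^*$ we obtain the root-$n$ rate only up to logarithms, and for $s\le d/2$ we prove only the lower bound. The upper bounds on size are pointwise in $P$ and require $\alpha_0$ to have smoothness $2d$. A tractable way to compute the critical value would also be of interest.

## APPENDIX

The following conditions concern the law $P$ at which size is measured. They play no part in Theorem 3.1. The letters $c$ and $C$ denote positive constants.

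**(C1)** The density of $U$ lies between $c$ and $C$, and the eigenvalues of $E(ZZ^T\mid U)$ are at least $c$.

**(C2)** $\alpha_0\in\mathcal H^{2d}(C)$.

**(C3)** Given $W=w$, the error has distribution function $F(\cdot\mid w)$ with $F(0\mid w)=\tau$, and density $f(\cdot\mid w)\le C$. On $[-c,c]$ this density is at least $c$ and is $C$-Lipschitz.

**(C4)** Neither $g(X,b)-g(X,\beta_0)$ with $b\in\Theta\setminus\{\beta_0\}$, nor $x^Tg_0'$ with $x\ne0$, is almost surely of the form $Z^T\Delta(U)$.

**(C5)** The map $u\mapsto E\{f_0\cdot(g_0'Z^T,ZZ^T)\mid U=u\}$ belongs to $\mathcal H^d(C)$.

**(C6)** The function $f_0$ extends to a member of $\mathcal H^d(C)$ on $\mathcal C$ that is at least $c$. Condition (C5) holds with $wf_0$ in place of $f_0$, uniformly over $w\in\mathcal H^d(1)$ on $\mathcal C$.

For $d=1$, conditions (C2) and (C5) follow from the smoothness conditions of [17].

We write $x_n\lesssim y_n$ if $x_n\le C\ell^Cy_n$ for large $n$, with $C$ independent of the candidate triple. The symbol $\asymp$ hides constants only, and $\|\cdot\|_2$ is the $L_2(P)$ norm. We use the entropy bound of [15, Theorem 2.7.1]: for $\delta\le L$, a $\delta$-net of $\mathcal H^s(L)$ on a $d$-dimensional cube has log-cardinality at most $C(L/\delta)^{d/s}$.

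**Lemma 1.** *Let $t>0$, let $\Delta\in\mathcal H^t(C\ell)$, and let $I\subset[0,1]^d$ be a cube of side $l$. On $I$, the function $\Delta$ is within $C'\ell l^t$ of a polynomial of degree less than $t$. For $u,u'\in I$,*

$$\sup_I|\Delta|\lesssim l^t+\Big(l^{-d}\int_I|\Delta|^2\Big)^{1/2},\qquad |\Delta(u)-\Delta(u')|\lesssim\big(l^t+\sup_I|\Delta|\big)\Big(\frac{|u-u'|}{l}\Big)^{\min(t,1)}.$$

*Under (C1), $\|\Delta\|_2\lesssim x\le1$ implies $\|\Delta\|_\infty\lesssim x^{2t/(2t+d)}$.*

**Proof.** Use the Taylor polynomial and the equivalence of norms on polynomials of bounded degree. The second inequality is immediate for $t\le1$. For $t>1$ it follows because the gradient of the Taylor remainder is $\lesssim l^{t-1}$. For the last claim take $l=x^{2/(2t+d)}$. ∎

**Lemma 2.** *Put $e=\varepsilon-R$, which is a function of $W$. Under the conditions of Theorem 2.1, with probability tending to one,*

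$$|\tilde\beta-\beta_0|+\|\tilde\alpha-\alpha_0\|_2\lesssim n^{-2/5},\qquad \|e\|_\infty\lesssim n^{-8/25},\qquad \|A\|_\infty\lesssim1,\qquad \|A-A_0\|_2\lesssim n^{-c_0},$$

$$\|E(Af_0Z^T\mid U)\|_2+|E(Af_0g_0'^T)-I_p|\lesssim n^{-1/5}. \tag{7}$$

*On the same event, for all $b\in\Theta$ and all $\alpha$, with $x=|b-\beta_0|+\|\alpha-\alpha_0\|_2$,*

$$\big|P[A\psi\{Y-g(X,b)-Z^T\alpha(U)\}]+b-\beta_0\big|\lesssim n^{-1/5}x+x^2. \tag{8}$$

**Proof.** By (C1), the functions $Z^T\Delta(U)$ form a closed subspace of $L_2(P)$. The distance of $g(X,b)-g(X,\beta_0)$ from this subspace is at least $c|b-\beta_0|$. This follows from (C4), by Taylor expansion near $\beta_0$ and by compactness elsewhere. Using (C1) again,

$$\|g(X,b)-g(X,\beta_0)+Z^T\Delta(U)\|_2\ge c(|b-\beta_0|+\|\Delta\|_2). \tag{9}$$

Suppose that a finite family $\mathcal F$ of losses satisfies $|\lambda|\le B$ and $P\lambda^2\le BP\lambda$. By Bernstein's inequality and a union bound, its empirical minimizer satisfies, with probability tending to one,

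$$P\hat\lambda\le3\min_{\mathcal F}P\lambda+CB(\log|\mathcal F|+\ell)/n_0. \tag{10}$$

All three nets in Section 2.1 have log-cardinality $\lesssim n^{1/5}$.

In Step 1 use $\lambda=\rho_\tau(\varepsilon-v)-\rho_\tau(\varepsilon)$, where $v$ is the error of a candidate fit. Then $|\lambda|\le|v|\lesssim1$, and (C3) gives $\|v\|_2^2\lesssim P\lambda\le C\|v\|_2^2$. So (10) yields $\|e\|_2\lesssim n^{-2/5}$. The first two claims follow from (9) and from Lemma 1 with order $2d$. In particular, $E\{k_{h_n}(R)\mid W\}=f_0+O(n^{-1/5})$.

In Steps 2 and 3 use the excess squared loss over the conditional mean, for which $B\lesssim n^{1/5}$. Let $(\Pi_1,\Pi_2)=E\{\hat wf_0\cdot(g_0'Z^T,ZZ^T)\mid U\}$. This pair lies in the class of Step 3 for large $n$. Hence (10) gives

$$\|\hat w-w_0\|_2\lesssim n^{-c_0},\qquad \|\hat\Pi_j-\Pi_j\|_2\lesssim n^{-1/5}.$$

Put $M=\Pi_1\Pi_2^{-1}$ and $J=E\{\hat wf_0(g_0'-MZ)^{\otimes2}\}$. The inverses of $\Pi_2$, $\hat\Pi_2$ and $J$ are all $\lesssim1$. Therefore $\|\hat M-M\|_2\lesssim n^{-1/5}$, and Chebyshev's inequality gives $|\hat J-J|\lesssim n^{-1/5}$.

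It follows that $\|A\|_\infty\lesssim1$, and that the $L_2$ distance from $A$ to $J^{-1}\hat w(g_0'-MZ)$ is $\lesssim n^{-1/5}$. The latter function makes the left side of (7) zero, and its distance from $A_0$ is $\lesssim\|\hat w-w_0\|_2$. Finally, (8) follows from (7) and the bound $|F(v\mid W)-\tau-f_0v|\le Cv^2$. ∎

**Lemma 3.** *Let two laws $P$ and $Q$ both pass. Then every scalar test function satisfies*

$$|Q\phi-P\phi|\le C\{(x_\phi P\phi^2/n)^{1/2}+x_\phi\|\phi\|_\infty/n\}. \tag{11}$$

*If $\phi\ge0$, this is at most $P\phi/2+C'x_\phi\|\phi\|_\infty/n$. Every vector test function satisfies*

$$|Q\phi|^2\lesssim|P\phi|^2+\sigma_P(\phi)/n+\|\phi\|_\infty^2/n^2. \tag{12}$$

*Here $\sigma_P(\phi)^2=|P(\phi\otimes\phi)|^2=E\langle\phi(O),\phi(O')\rangle^2$ for independent $O,O'\sim P$.*

**Proof.** The two checks on $\phi^2$ give $Q\phi^2\le C(P\phi^2+x_\phi\|\phi\|_\infty^2/n)$. Inserting this in the checks on $\phi$ gives (11). For $\phi\ge0$, use $P\phi^2\le\|\phi\|_\infty P\phi$.

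For a vector function with mean $\mu$ and covariance $\Gamma$ under $Q$,

$$\operatorname{Var}_QT_1(\phi)=\frac{2\mu^T\Gamma\mu}{n_2}+\frac{\operatorname{tr}\Gamma^2}{n_2^2}\le\frac{2|\mu|^2\sigma_Q(\phi)}{n_2}+\frac{\sigma_Q(\phi)^2}{n_2^2}.$$

Thus $2\operatorname{sd}_QT_1(\phi)\le|Q\phi|^2/2+C\sigma_Q(\phi)/n_2$, and the same holds for $P$. The checks then imply

$$|Q\phi|^2\le3|P\phi|^2+C\{\sigma_Q(\phi)+\sigma_P(\phi)\}/n_2.$$

Apply this inequality also to $\phi\otimes\phi$, using $\sigma_Q(\phi\otimes\phi)\le\|\phi\|_\infty^2\sigma_Q(\phi)$. The result is $\sigma_Q(\phi)\le C\{\sigma_P(\phi)+\|\phi\|_\infty^2/n_2\}$. Since $n\lesssim n_2$, (12) follows. ∎

**Proof of Theorem 2.1.** By (8), $P\phi_0=-(\tilde\beta-\beta_0)+o_p(n^{-1/2})$. By Lemma 2 and the boundedness of $f$, $\|\phi_0-A_0\psi(\varepsilon)\|_2=o_p(1)$. Conditioning on the training samples gives

$$\hat\beta-\beta_0=P_n\{A_0\psi(\varepsilon)\}+o_p(n^{-1/2}),\qquad \hat V=V+o_p(1).$$

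Since $n_1/n\to1$, the central limit theorem completes the proof. ∎

**Proof of Theorem 3.1.** Let the data come from any law $Q$, and condition on the training samples. By Bernstein's inequality, each check in Step 1\* fails with probability at most $2e^{-x_\phi}$. These probabilities sum to at most $a/(2n)$.

By Chebyshev's inequality, each $T_j$ is more than two standard deviations from its mean with probability at most $1/4$. By Hoeffding's inequality, each check in Step 2\* then fails with probability at most $e^{-G/8}$. Hence $Q$ passes with probability at least $1-a/n$.

Step 3\* fails with probability at most $a-a/n$. So the true triple is accepted with probability at least $1-a$, and in that case $Hb\in C_n$. ∎

**Proof of Theorem 3.2.** In both parts $s>d/2$, so

$$n^{-2/5}\le\delta_0\le n^{-1/3},\qquad K\asymp n^2\delta_0^4,\qquad K/n\le C\delta_0.$$

Work on the event that $P$ passes and Lemma 2 holds. Let $(Q,b,\alpha)$ be any accepted triple. Put $\Delta=\alpha-\tilde\alpha\in\mathcal H^t(C\ell)$, and choose $\bar b\in\Theta_n$ within $1/n$ of $b$. We shall prove that, for some $\kappa>0$,

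$$|Q\phi_0-(b-\tilde\beta)|\lesssim n^{-\nu}+n^{-1/2-\kappa}. \tag{13}$$

*Part 1: localization.* Under $Q$, the function $v=\tilde g_b+Z^T\Delta$ is a conditional quantile of $R$. By Lemma 1 there are grid vectors $\vartheta_I$ such that

$$\bar v=\tilde g_{\bar b}+\sum_I\vartheta_I^TS_I=\tilde g_{\bar b}+Z^T\bar\Delta(U)$$

satisfies $\|\Delta-\bar\Delta\|_\infty\lesssim\delta_0$ and $|v-\bar v|\le\ell^2\delta_0$. Put $x=|\bar b-\tilde\beta|+\|\bar\Delta\|_2$. Note that $\|\bar\Delta\|_2^2\asymp K^{-1}\sum_I|\vartheta_I|^2$.

A conditional quantile minimizes the conditional check loss. Knight's identity [8] therefore gives

$$\begin{aligned}Q\Upsilon(R,\bar v)-Q\{\bar v\psi(R)\}&=Q\{\rho_\tau(R-\bar v)-\rho_\tau(R)\}\\&\le Q\{\rho_\tau(R-\bar v)-\rho_\tau(R-v)\}\\&\le\ell^2\delta_0\,Q(|R-\bar v|\le\ell^2\delta_0)\lesssim\delta_0^2.\end{aligned}$$

The last step applies (11) on each cube and uses $K/n\le C\delta_0$.

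By (C3), $\|\bar v\|_2^2\lesssim P\Upsilon(R,\bar v)$. On the cube $I$ we have $\Upsilon(R,\bar v)\le C(|\bar b-\tilde\beta|+|\vartheta_I|)$. Summing Lemma 3 over the cubes gives

$$P\Upsilon(R,\bar v)\lesssim Q\Upsilon(R,\bar v)+\delta_0x.$$

Next, (11) and $\|e\|_2\lesssim\delta_0$ give $|Q\{\tilde g_{\bar b}\psi(R)\}|\lesssim\delta_0x$. The function (3) has $|P\phi|\lesssim\delta_0$, $\sigma_P(\phi)\lesssim K^{1/2}$ and $\|\phi\|_\infty^2\lesssim K$. So (12) gives $|Q\phi|\lesssim\delta_0$. By the Cauchy–Schwarz inequality, $|Q\{\bar v\psi(R)\}|\lesssim\delta_0x$.

Finally, $x\lesssim\|\bar v\|_2+\delta_0$ by (9). Together these bounds give $x^2\lesssim\delta_0x+\delta_0^2$. With Lemma 1, we conclude that

$$|b-\tilde\beta|+\|\Delta\|_2\lesssim\delta_0,\qquad \|\Delta\|_\infty\lesssim\bar h:=\delta_0^{2t/(2t+d)}. \tag{14}$$

Now (8) and (11) give

$$\big|Q[A\{\psi(R)-\psi(R_{\bar b})\}]-(b-\tilde\beta)\big|\lesssim n^{-8/15}.$$

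Write $\bar R=R_{\bar b}$. To prove (13), it remains to bound $Q\{A\psi(\bar R)\}$.

Under $Q$, the variable $\bar R$ has a conditional quantile $v^Q=Z^T\Delta+O(1/n)$. For any function $v'$ of $W$,

$$|\tau-Q(\bar R\le v'\mid W)|\le Q\{\min(v',v^Q)\le\bar R\le\max(v',v^Q)\mid W\}. \tag{15}$$

*Part 2: the case $s>d$ or $\nu=s/(s+d)$.* Take dyadic numbers $\delta_*\asymp n^{-s/(s+d)}$ and $\delta_1\asymp\bar h$. Note that $\delta_*\lesssim\delta_0$. For each dyadic $\delta\in[\delta_*,\delta_1]$, choose $\alpha_\delta\in\mathcal N_\delta$ within $\delta$ of $\alpha$. Put $v_*=v_{\alpha_{\delta_*}}$.

Along the chain $\tilde\alpha,\alpha_{\delta_1},\dots,\alpha_{\delta_*}$, the function $A(1\{\bar R\le v_*\}-1\{\bar R\le0\})$ is a sum of functions (6). The link at scale $\delta$ has $P\phi^2\lesssim\delta$ and $x_\phi\lesssim\delta^{-d/s}$. By (11), the $Q$-mean and the $P$-mean of the sum differ by

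$$\lesssim\sum_\delta\{(\delta^{1-d/s}/n)^{1/2}+\delta^{-d/s}/n\}.$$

This is $\lesssim\delta_*$ if $s\le d$. It is $\lesssim\delta_*+n^{-1/2}\bar h^{(1-d/s)/2}$ if $s>d$. The $P$-mean is $\lesssim n^{-8/15}$, by two applications of (8).

Lastly, (15) and the second function in (6) give $|Q\{A\psi(\bar R-v_*)\}|\lesssim\delta_*$. This proves (13) in the present case.

*Part 3: the case $s\le d$ and $\nu>s/(s+d)$.* Here $t=s$. Take a dyadic $N_*\asymp\delta_0^{-2/(D+3)}$, and put $\delta_*=\delta_0/N_*\asymp n^{-\nu}$. Put $B_N=K_NN^m\asymp n^2\delta_0^4N^D$. By (D1), $|\mathcal B_N|\le CB_N$. Since $D\ge1$, for $N\le N_*$ we have

$$\delta_0(B_N/N)^{1/2}/n+B_N/n^2\le C\delta_*^2. \tag{16}$$

We need three facts about the first training sample. With probability tending to one, for all $N\le N_*$, $B\in\mathcal B_N$ and $I\in\mathcal I_1$,

$$P(B)\lesssim\omega_B,\qquad \sum_{B\subset\{U\in I\}}\omega_B\lesssim1/K,\qquad P(Z\notin O_N)\lesssim\delta_*. \tag{17}$$

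Indeed, Bernstein's inequality gives $P(B)\lesssim\hat P(B)+1/n$ for all boxes, occupied or not, and $\hat P(U\in I)\lesssim1/K$ for all $I$. This proves the second fact. It also proves the first in case (i), where (16) gives $B_N\le Cn$. In case (ii), (D2) gives $P(B)\le C/B_N$ directly.

For the third fact, the expectation of $P(Z\notin O_{N_*})$ is at most $CN_*^m/n_0$. By (16) and $K_{N_*}\ge c\delta_*^{-d/s}$,

$$N_*^m/n\le Cn\delta_*^{2+d/s}\le C\delta_*.$$

Markov's inequality and the inclusion $O_{N_*}\subset O_N$ now apply. By (11), we also have $Q(Z\notin O_N)\lesssim\delta_*$.

Assign to each $I\in\mathcal I_1$ the smallest $h\in\{\delta_0,2\delta_0,4\delta_0,\dots\}$ with $h\ge2\sup_I\sum_j|\Delta_j|$. Let $\mathcal U_h$ be the union of the cubes assigned to $h$, and let $\pi_h$ be its volume. Lemma 1 and (14) give

$$h\lesssim\bar h,\qquad \pi_hh^2\lesssim\delta_0^2. \tag{18}$$

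There are $O(\ell)$ values of $h$, so we may fix one. Write $Q_h\varphi=Q(1\{U\in\mathcal U_h\}\varphi)$. By (11) on each cube, $Q_hk_h(\bar R)\lesssim\pi_h$.

By Lemma 1, $z^T\Delta(u)$ oscillates by $\lesssim h/N$ on each level-$N$ box over $\mathcal U_h$. Define $v_N$ on such a box by rounding one value of $z^T\Delta(u)$ toward zero to a multiple of $h/N$. Then $|v_N|\le h/2$ and $|v_N-Z^T\Delta|\lesssim h/N$. With $v_{1/2}=0$,

$$\psi(\bar R)=\sum_{N\le N_*}\Lambda_N+\psi(\bar R-v_{N_*})+v_{N_*}k_h(\bar R), \tag{19}$$

where

$$\Lambda_N=1\{\bar R\le v_N\}-1\{\bar R\le v_{N/2}\}-(v_N-v_{N/2})k_h(\bar R).$$

We bound the three terms of (19) in turn.

**First term.** On each box, $\Lambda_N$ is a signed sum of $\lesssim1$ of the functions $\zeta_i(\bar R)$. Consider the test function (5), with $b=\bar b$.

Under $P$, the conditional density of $\bar R$ is bounded and Lipschitz on $(-h,h]$. Hence $|E\{\zeta_i(\bar R)\mid W\}|\le Ch^2/N$. Moreover,

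$$\sum_i\zeta_i(y)\zeta_i(y')=1\{y,y'\text{ lie in the same }E_i\}-\frac{1\{y,y'\in(-h,h]\}}{2N}.$$

At two independent residuals, this sum has conditional second moment at most $Ch^2/N$. With (17) we obtain

$$|P\phi|^2\lesssim h^4,\qquad \sigma_P(\phi)^2\lesssim B_Nh^2/N,\qquad \|\phi\|_\infty^2\lesssim B_N.$$

The Cauchy–Schwarz inequality, (12) and (16)–(18) now give

$$\Big(\sum_{B\subset\{U\in\mathcal U_h\}}\max_i|Q\{1_B\zeta_i(\bar R)\bar A\}|\Big)^2\lesssim\pi_h\Big\{h^4+\frac{h(B_N/N)^{1/2}}{n}+\frac{B_N}{n^2}\Big\}\lesssim\delta_0^2h^2+\delta_*^2. \tag{20}$$

The unoccupied boxes contribute $\lesssim\delta_*$, since $|\Lambda_N|\le2$. Hence $|Q_h(A\Lambda_N)|\lesssim\delta_0h+\delta_*$.

**Second term.** Apply (15). On each box, all values between $v_{N_*}$ and $v^Q$ are covered by $\lesssim1$ bins, and $1_{E_i}=\zeta_i+(h/N_*)k_h$. The first coordinate of $\bar A$ in (20) therefore gives

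$$|Q_h\{A\psi(\bar R-v_{N_*})\}|\lesssim\delta_0h+\delta_*+\pi_hh/N_*\lesssim\delta_0h+\delta_*.$$

**Third term.** On each cube of $\mathcal I_N$, let $\Delta_N$ equal the value of $\Delta$ at the center. Put $\Delta_{1/2}=0$. Replacing $v_{N_*}$ by $Z^T\Delta_{N_*}$ costs $\lesssim\pi_hh/N_*\lesssim\delta_*$. Also $|\Delta_N-\Delta_{N/2}|\lesssim h/N$ on $\mathcal U_h$.

By (C3) and (14), $\|E\{k_h(\bar R)\mid W\}-f_0\|_2\lesssim h$. Together with (7), this shows that the function (4) satisfies

$$|P\phi|\lesssim n^{-1/5}+h,\qquad \sigma_P(\phi)\lesssim K_N^{1/2}/h,\qquad \|\phi\|_\infty^2\lesssim K_N/h^2.$$

Consequently, by the Cauchy–Schwarz inequality, (12), (16) and (18),

$$\begin{aligned}|Q_h\{Ak_h(\bar R)Z^T(\Delta_N-\Delta_{N/2})\}|^2&\lesssim\frac{\pi_hh^2}{N^2}\Big\{(n^{-1/5}+h)^2+\frac{K_N^{1/2}}{hn}+\frac{K_N}{h^2n^2}\Big\}\\&\lesssim\delta_0^2(n^{-1/5}+h)^2+\delta_*^2.\end{aligned}$$

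Summing over $N$ and $h$ gives $|Q\{A\psi(\bar R)\}|\lesssim\delta_*+n^{-8/15}+\delta_0\bar h$. Since $\delta_0\bar h=n^{-2s/(2s+d)}$ and $s>d/2$, this proves (13).

*Part 4: the critical value.* By (11), $\operatorname{Var}_Q\phi_0\to V$ uniformly over accepted triples. The matrix $V$ is positive definite by (C4), and $\|\phi_0\|_\infty\lesssim1$. Lindeberg's theorem, applied along any sequence of such laws, gives $c_Q\to\chi^2_{r,1-a}$ uniformly.

By (13),

$$|\hat\beta-b-(P_n-Q)\phi_0|\lesssim n^{-\nu}+n^{-1/2-\kappa}.$$

Since $S_Q\le c_Q$ and $\hat V\to V$, with probability tending to one we have

$$\hat c_n^{1/2}\le(\chi^2_{r,1-a})^{1/2}+o(1)+C\ell^Cn^{1/2-\nu}.$$

Both assertions follow. ∎

**Proof of Theorem 3.3.** Fix $\nu''\in(\nu,\nu')$, and take any sequence $b\in\Theta$ with $|b-\beta_0|\le n^{-\nu''}$. We construct a prior on triples $(Q,b,\alpha)\in\mathcal M(s,L)$ whose mixture of product laws is within $o(1)$ of $P^n$ in total variation. Then $P^n(Hb\in C_n')\ge1-a-o(1)$. Applying this to $\beta_0\pm n^{-\nu''}x$, where $x$ is a unit vector with $Hx\ne0$, proves the theorem.

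*Part 1: scales.* By continuity, choose $s'>s$ and $\mu$ such that $\mu$ exceeds the exponent (2) at $s'$, while

$$\mu<\min\{\nu'',\ 4s'/(4s'+d)\}.$$

Put $D'=m+d/\min(s',1)$. For a small $\kappa>0$ and a large fixed integer $j_*$, define

$$l_0=\lceil n^{2/(4s'+d)+\kappa}\rceil^{-1},\qquad \Lambda=\lfloor(l_0n^{\mu/s'})^{1/j_*}\rfloor,\qquad l_j=l_0\Lambda^{-j},\qquad \epsilon_j=l_j^{s'}\quad(0\le j\le j_*).$$

Write $l=l_{j_*}$ and $\epsilon=\epsilon_{j_*}$. For small $\kappa$ we have $\Lambda\to\infty$ and $\epsilon\asymp n^{-\mu}$. Also

$$|b-\beta_0|+\epsilon_0^2=o(\epsilon),\qquad n^2\epsilon_0^4l_0^d\to0. \tag{21}$$

Put $\lambda=(n\epsilon l^d)^2$ and $\varpi_j=(\epsilon/\epsilon_j)^{1+D'-d/s'}$. Then

$$\lambda=n^2\epsilon^{2+2d/s'},\qquad \lambda l^{-d}\varpi_0=(n^2\epsilon_0^4l_0^d)\,\epsilon^{D'+3}\epsilon_0^{-(D'+5)}. \tag{22}$$

For small $\kappa$, both quantities in (22) are $O(n^{-c})$, with $c$ independent of $j_*$. This is where the two terms of (2) are used.

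The sequence $\lambda(l_j/l)^d\varpi_j$ is geometric in $j$, so it is bounded by the larger quantity in (22). Since $\Lambda\le n^{\mu/(s'j_*)}$, we can choose $j_*$ so large that

$$\max_{j<j_*}\lambda(l_j/l)^d\varpi_{j+1}\to0. \tag{23}$$

*Part 2: the prior.* Let $\chi_0$ be smooth, equal to 1 on $[0,1]^d$, and supported in $(-1,2)^d$. At level $j$, partition $[0,1]^d$ into cubes $I$ of side $l_j$. Let $u_I$ denote the coordinates of $u$ that rescale $I$ to the unit cube. Colour the cubes of each level by the parities of their integer indices. The bump $\chi_0(u_I)$ vanishes on every other cube of the same level and colour.

With $e_1$ the first unit vector of $R^q$, define

$$\Delta(u)=\sum_{j<j_*}\epsilon_j\sum_{I\text{ of level }j}\chi_0(u_I)\{\xi_I+(\xi_I'^Tu_I)e_1\}+\epsilon\sum_{I\text{ of level }j_*}\chi_0(u_I)\sigma_Ie_1.$$

All the random variables here are independent. The vectors $(\xi_I,\xi_I')\in R^{q+d}$ have a fixed smooth, symmetric, compactly supported density $p_\xi$. The $\sigma_I$ are uniform signs. The $s$-Hölder norm of $\Delta$ is $O(l_0^{s'-s})$, so $\alpha=\alpha_0+\Delta\in\mathcal H^s(L)$ for large $n$.

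From now on $\mathbb E$ denotes expectation under the prior. Put

$$v(w)=g(x,b)-g(x,\beta_0)+z^T\Delta(u),\qquad \varrho(w)=\mathbb EF\{v(w)\mid w\}-\tau.$$

Since $\mathbb E\Delta=0$, (C3) and (21) give $\|\varrho\|_\infty=o(\epsilon)$. On a finest cube $I$, put $v^\circ=v-\sigma_I\epsilon$. This function does not involve $\sigma_I$.

Let $\chi$ be smooth, equal to 1 on $[-c/2,c/2]$ and zero outside $[-c,c]$, with $c$ as in (C3). Put $k=q+d$. Let $\gamma$ be the derivative of order $2k$ of a smooth compactly supported function, chosen so that $\gamma(\pm1)=\pm1$.

The law $Q$ keeps the law of $W$. For $u\in I$, it gives $Y-g(X,\beta_0)-Z^T\alpha_0(U)$ the conditional distribution function

$$F(y\mid w)-\{F(v\mid w)-\tau-\varrho\}\chi(y)-\varrho\,\sigma_I\,\gamma\{(y-v^\circ)/\epsilon\}. \tag{24}$$

The likelihood ratio is $dQ/dP=1+\eta_1+\eta_2$, where $\eta_1$ and $\eta_2$ come from the two corrections. Uniformly, $\eta_1=O(\epsilon_0)$ and $\eta_2=o(1)$, so (24) is a distribution function for large $n$. Its value at $y=v$ is $\tau$. Hence $(Q,b,\alpha)\in\mathcal M(s,L)$.

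Let a tilde denote an independent draw from the prior. The function $\eta_1$ is supported in $|y|\ge c/2$, and $\eta_2$ is supported in $|y|\le C\epsilon_0$. So one plus the chi-square divergence of the mixture from $P^n$ equals

$$\mathbb E\{1+P(\eta_1\tilde\eta_1)+P(\eta_2\tilde\eta_2)\}^n\le\mathbb E\exp\{nP(\eta_1\tilde\eta_1)+nP(\eta_2\tilde\eta_2)\}.$$

By the Cauchy–Schwarz inequality, it suffices to show that $\mathbb E\exp\{2nP(\eta_i\tilde\eta_i)\}\le1+o(1)$ for $i=1,2$.

*Part 3: the first correction.* The function $\eta_1$ has prior mean zero. Splitting $nP(\eta_1\tilde\eta_1)$ over the level-0 cubes gives centered terms bounded by $Cn\epsilon_0^2l_0^d$. Terms whose indices are congruent modulo 3 are independent. Hölder's inequality and Hoeffding's lemma give the bound $\exp(Cn^2\epsilon_0^4l_0^d)$, which tends to 1 by (21).

*Part 4: the second correction.* Write $nP(\eta_2\tilde\eta_2)=\sum_I\sigma_I\tilde\sigma_Ic_I$, summing over the finest cubes. The coefficient $c_I$ involves no sign of the colour of $I$. Apply Hölder's inequality over the colours and integrate out the signs of one colour at a time. This gives

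$$\mathbb E\exp\{2nP(\eta_2\tilde\eta_2)\}\le\mathbb E\exp\Big(C\sum_Ic_I^2\Big).$$

Let $\Phi(x)=\int\gamma'(y)\gamma'(y+x)\,dy$. On the support of $\eta_2$ we have $1/f(y\mid w)=1/f_0(w)+O(\epsilon_0)$. Therefore $c_I=\lambda^{1/2}\{\Psi_I+O(\epsilon_0)\}$, where

$$\Psi_I=l^{-d}P\Big[1_I\,\frac{\varrho^2}{\epsilon^2f_0}\,\Phi\Big(\frac{v^\circ-\tilde v^\circ}{\epsilon}\Big)\Big],\qquad |\Psi_I|\le C.$$

The error terms contribute at most $C\lambda l^{-d}\epsilon_0^2\le Cn^2\epsilon_0^4l_0^d=o(1)$ to $\sum_Ic_I^2$. It remains to prove that, for every fixed $\theta>0$,

$$\mathbb E\exp\Big(\theta\lambda\sum_I\Psi_I^2\Big)\to1. \tag{25}$$

*Part 5: an overlap bound.* Fix a finest cube $I$ and a level $j<j_*$. Let $\mathbb E_j$ integrate only over the vector $(\xi,\xi')$ attached to the level-$j$ ancestor of $I$. We claim that, whatever the values of the other variables,

$$\mathbb E_j\Psi_I^2\le C\varpi_j. \tag{26}$$

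Put $N=\epsilon_j/\epsilon$. Write the vector as $(\xi_1,\xi_-)$, where $\xi_1$ is its first coordinate. Let $x(w)$ consist of $z_2,\dots,z_q$ and the rescaled coordinates of $u$ in the ancestor. For $u\in I$, the argument of $\Phi$ has the form $y_0(w)+N\{\xi_1+\xi_-^Tx(w)\}$, with $y_0$ fixed.

Take two points $w,w'$, and abbreviate the corresponding values to $y_0,y_0',x,x'$. Change variables from $\xi_1$ to the argument at $w$. The $\mathbb E_j$-mean of the product of the two values of $\Phi$ becomes

$$\frac1N\int\Phi(y)\int\Phi\{y+y_0'-y_0+N\xi_-^T(x'-x)\}\;p_\xi\Big(\frac{y-y_0}N-\xi_-^Tx,\ \xi_-\Big)\,d\xi_-\,dy.$$

As a function of $\xi_-$, the density factor has uniformly bounded support and derivatives. The function $\Phi$ is a derivative of order $2k$ of a smooth compactly supported function. Integrating by parts $2k$ times in the direction $x'-x$, when $N|x-x'|\ge1$, bounds the absolute value of the display by

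$$CN^{-1}(1+N|x-x'|)^{-2k}\le CN^{-1}(1+N|z-z'|)^{-k}(1+N|u-u'|/l_j)^{-k}.$$

By (D2) and $k>m$, the factor in $z$ has conditional mean at most $CN^{-m}$. Since $k>d$, the average over $I$ of the factor in $u$ is at most $C\min\{1,(Nl/l_j)^{-d}\}$. Finally, $Nl/l_j=N^{1-1/s'}$, so the product of the three factors is at most $C\varpi_j$. This proves (26).

*Part 6: proof of (25).* Classify the finest cubes by the colours of all their ancestors. The number of classes is fixed, so by Hölder's inequality it is enough to treat one class. Let $S=\lambda\sum\Psi_I^2$, summed over that class.

Let $\mathcal F_0$ be generated by the second draw, all the signs, and the vectors whose colour differs from that of the class at their level. Given $\mathcal F_0$, each $\Psi_I$ in the class depends only on the vectors of its own ancestors. Let $\mathcal F_j$ add the remaining vectors of levels below $j$.

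Group the terms of $\mathbb E(S\mid\mathcal F_{j+1})$ by their level-$j$ ancestor. The grouped terms are nonnegative and independent given $\mathcal F_j$. By (26), or by $|\Psi_I|\le C$ when $j+1=j_*$, each is at most $C\lambda(l_j/l)^d\varpi_{j+1}$. This bound is $o(1)$ by (23).

Since $e^x\le1+2x$ on $[0,1]$, for every fixed $\theta$ and large $n$ we get

$$\mathbb E\big[\exp\{\theta\,\mathbb E(S\mid\mathcal F_{j+1})\}\mid\mathcal F_j\big]\le\exp\{2\theta\,\mathbb E(S\mid\mathcal F_j)\}.$$

The variable $S$ is $\mathcal F_{j_*}$-measurable. Iterating over the levels, and then using (26) at level 0, gives

$$\mathbb Ee^{\theta S}\le\exp(C2^{j_*}\theta\lambda l^{-d}\varpi_0).$$

The right side tends to 1 by (22). This proves (25), and with it the theorem. ∎

## REFERENCES

[1] Ai, C., Chen, X. and Wu, Z. Adaptive hypothesis testing for nonparametric quantile IV models with many endogenous regressors. arXiv:2612.48573.

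[2] Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* **89** 1012–1016.

[3] Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* **60** 567–596.

[4] Chernozhukov, V., Hansen, C. and Jansson, M. (2009). Finite sample inference for quantile regression models. *J. Econometrics* **152** 93–103.

[5] Derumigny, A., Girard, L. and Guyonvarch, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.

[6] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

[7] Kai, B., Li, R. and Zou, H. (2011). New efficient estimation and variable selection methods for semiparametric varying-coefficient partially linear models. *Ann. Statist.* **39** 305–332.

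[8] Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* **26** 755–770.

[9] Lee, S. (2003). Efficient semiparametric estimation of a partially linear quantile regression model. *Econometric Theory* **19** 1–31.

[10] Li, T. and Mei, C. (2013). Estimation and inference for varying coefficient partially nonlinear models. *J. Statist. Plann. Inference* **143** 2023–2037.

[11] Liu, L., Mukherjee, R. and Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statist. Sci.* **35** 518–539.

[12] Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

[13] Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34** 229–253.

[14] Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* **28** 756–778.

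[15] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[16] Wang, H. J., Zhu, Z. and Zhou, J. (2009). Quantile regression in partially linear varying coefficient models. *Ann. Statist.* **37** 3841–3866.

[17] Yang, J., Lu, F., Tian, G., Lu, X. and Yang, H. (2019). Robust variable selection of varying coefficient partially nonlinear model based on quantile regression. *Stat. Interface* **12** 397–413.

[18] Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
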